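# The Exact Minimax Risk of Quantile Density Estimation from Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact asymptotic minimax risk for estimating a quantile density from a biased sample. The loss is a weighted integrated squared error over a compact range of levels, and the density lies in a local Sobolev ball of any smoothness $s>0$. The known biasing function must be bounded above and below near the relevant quantiles. Elsewhere it need only satisfy a tail condition, which holds if the inverse weights have finite variance, and also under length-biased sampling from any bounded density. Pinsker's formula gives the risk if and only if $s>1/2$. We find the formulas that replace it at and below $1/2$, and one estimator that attains all of them without knowing the smoothness or the radius. We also prove an efficiency bound of Hájek–Le Cam type at individual rough densities. For a density of bounded variation with jumps the bound is explicit, and blurred wavelet thresholding attains it.

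**Keywords:** Biased data, Length bias, Pinsker constant, Quantile density, Sharp adaptation.

**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20, 62C20.

## 1. Introduction

In many lifetime studies, the chance that a unit is observed depends on its value. Let $X$ have density $f$, distribution function $F$ and quantile function $Q$. The quantile density

$$q(u)=Q'(u)=\frac1{f(Q(u))}\tag{1.1}$$

governs the accuracy of sample quantiles and determines the hazard quantile function $1/\{(1-u)q(u)\}$. We wish to estimate it from independent observations $Y_1,\dots,Y_n$ with density

$$g(y)=w(y)f(y)/\mu,\qquad \mu=\int wf,\tag{1.2}$$

where $w>0$ is known and $\mu$ is not.

For direct observations, kernel estimators of $q$ were studied by Parzen (1979), Jones (1992) and Soni *et al.* (2012), wavelet estimators by Chesneau *et al.* (2016), and local polynomial estimators by Jacobsen and Neumeyer (2026). Shirazi (2022) proposed wavelet estimators for model (1.2), with $w$ bounded above and below. These papers give upper bounds or limit distributions for particular estimators, and leave open how small the risk can be. For the density $f$ that question has an answer: Efromovich (2004) showed that the formula of Pinsker (1980) holds for biased data, with a factor that measures the effect of $w$.

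The quantile density has a second source of error. Even if a feature of $f$ at $x$ is known exactly, it appears in $q$ at the level $F(x)$, which must be estimated. In this paper we compute the exact cost of this error and the way it combines with the usual noise. Our conditions on $w$ allow length bias even when $1/w(Y)$ has infinite variance.

Theorem 3.1 concerns individual densities that are rough enough for the second error to dominate. Their local minimax risk is

$$\tfrac12\int\rho(u)\,E\{q(u+\sqrt2\,\sigma_n(u)Z)-q(u)\}^2du,$$

where $\rho$ is the weight in the loss, $Z$ is standard normal and $\sigma_n(u)$ is the standard error of the estimated level. Theorem 3.2 gives the exact minimax risk over local Sobolev balls of densities for every $s>0$, and a single estimator that attains it. At $s=1/2$ the two errors can have the same order, and the constant then solves a new variational problem.

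Our estimator first denoises $f$ and then blurs the result on the quantile scale with bandwidth $\sigma_n$. Several ingredients have precedents. For direct data this bandwidth is implicit in the estimators of Harrell and Davis (1982) and Hjort and Petrone (2007), and averaging over sampling error is the idea of bagging (Bühlmann and Yu, 2002). Blockwise shrinkage is due to Efromovich and Pinsker (1984). The lower bounds build on Hájek (1972), Golubev and Nussbaum (1990) and Golubev (1991). For $s>1/2$ our constant is the one that Efromovich's theorem and the delta method suggest. The formulas for $s\le1/2$, the efficiency bound and the adaptation across all regimes are, to our knowledge, new.

Section 2 defines the estimators and Section 3 states the results. Section 4 contains examples and auxiliary results, and Section 5 contains the proofs.

## 2. Notations and estimators

Fix a constant $M>1$, an interval $\mathcal X=[x_1,x_2]$ and a compact interval $U\subset(0,1)$. Let $\rho\ge0$ be continuous, not identically zero, and supported in the interior of $U$. The risk is

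$$\mathcal R(\hat q,f)=E_f\int\rho(u)\{\hat q(u)-q(u)\}^2du .$$

We write $\|\cdot\|$ for the $L^2$ norm on $\mathcal X'=[x_1+1/(2M^2),\,x_2-1/(2M^2)]$ and $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. The variables $Z,Z',Z''$ are standard normal, independent of each other and of the data.

Put $k(y)=I\{w(y)\ge n^{-1/2}\}/w(y)$ and $\hat\mu=n/\sum_ik(Y_i)$. We use a truncated form of the estimator of Cox (1969), its quantile function $\hat Q$, and its estimated variance:

$$\hat F(x)=\frac{\hat\mu}n\sum_ik(Y_i)I\{Y_i\le x\},\qquad
\hat\sigma^2(u)=\frac{\hat\mu^2}{n^2}\sum_ik(Y_i)^2\big(I\{Y_i\le\hat Q(u)\}-u\big)^2 .$$

**Blurred estimator.** Given a density estimator $\hat f:\mathbb R\to[1/M,M]$, which needs to be accurate only on $\mathcal X'$, define

$$\hat q(u)=(B_{\hat\sigma(u)}\hat f)(\hat Q(u)),\qquad (B_\sigma\hat f)(y)=\int_{\mathbb R}\varphi_\sigma\Big(\int_y^x\hat f\Big)dx .\tag{2.1}$$

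If all $k(Y_i)$ vanish, put $\hat q=1$. In every case $1/M\le\hat q\le M$.

**Adaptive estimator.** Let $\chi$ be a smooth real function supported in $[-1,1]$ with $\int\chi^2=1$. Put $h=1/\log n$ and $\chi_y(x)=h^{-1/2}\chi((x-y)/h)$ for $y\in[x_1+h,x_2-h]$. Define

$$\hat W(y,\xi)=\frac{\hat\mu}n\sum_ik(Y_i)\chi_y(Y_i)e^{-\mathrm i\xi Y_i},\qquad
\hat v_y=\frac{\hat\mu^2}n\sum_ik(Y_i)^2\chi_y(Y_i)^2 .$$

Let $\hat W_1,\hat W_2$ be the versions of $\hat W$ that average over the two halves of the sample, with the same $\hat\mu$.

Let $\ell_j=(1+h)^j\log^{10}n$, and stop at the first value $\ell_*\ge n^{3/4}$. The *blocks* are the intervals $\pm[\ell_j,\ell_{j+1})$. For each $y$, let $\hat S$ be the average of $\operatorname{Re}(\hat W_1\overline{\hat W_2})$ over a block, and on that block put

$$\hat\lambda=\frac{n\hat S}{n\hat S+\hat v_y}\,I\{n\hat S\ge2h\}.$$

Set $\hat\lambda=1$ for $|\xi|<\ell_0$ and $\hat\lambda=0$ for $|\xi|\ge\ell_*$, and let

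$$\tilde f(x)=\frac1{2\pi}\iint\hat\lambda(y,\xi)\hat W(y,\xi)\chi_y(x)e^{\mathrm i\xi x}\,d\xi\,dy .\tag{2.2}$$

The estimator $\hat q_A$ is (2.1) with $\hat f$ equal to $\tilde f$ truncated to $[1/M,M]$. It uses only $w$, $\mathcal X$ and $M$.

## 3. Asymptotic results

### 3.1 Assumptions

Let $f_0$ be a reference density with $\mu_0=\int wf_0<\infty$. Put

$$D_n=\int_{w\ge n^{-1/2}}\frac{f_0}w,\qquad D_\infty=\int\frac{f_0}w\le\infty,\qquad \varepsilon=\varepsilon_n=\sqrt{D_n/n}.$$

- **A.1:** The function $w$ is measurable, and $1/M\le w\le M$ on $\mathcal X$.
- **A.2:** $\displaystyle\int_{w<n^{-1/2}}f_0=o(\varepsilon_n)$.

If $D_\infty<\infty$, then A.2 holds, because its left side is at most $n^{-1/2}\int_{w<n^{-1/2}}f_0/w$. It also holds for $w(x)=x$ whenever $f_0$ is bounded near zero. In that case the left side is $O(n^{-1/2})$, which suffices if $D_\infty=\infty$. It fails, for example, when $w(x)=x^2$ and $f_0(0+)>0$.

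Let $\mathcal P$ be the set of densities $f$ such that

$$f_0/M\le f\le Mf_0\ \text{ everywhere},\qquad 1/M\le f\le M\ \text{ on }\mathcal X,$$

and $U\subset[F(x_1)+1/M,\,F(x_2)-1/M]$. Nothing is assumed about smoothness outside $\mathcal X$, and $q$ may be unbounded. For $f\in\mathcal P$ define

$$\iota_u(y)=\mu k(y)\big(I\{y\le Q(u)\}-u\big),\qquad \sigma_n^2(u)=\frac1nE\,\iota_u(Y_1)^2,$$

$$V_n(f)=\frac12\int\rho(u)\,E\{q(u+\sqrt2\sigma_n(u)Z)-q(u)\}^2du,\tag{3.1}$$

$$\omega_n^2(f)=\varepsilon^2+\sup_{0<t\le\varepsilon}\int_{x_1}^{x_2-t}\{f(x+t)-f(x)\}^2dx .$$

In (3.1), $q$ is continued outside $F(\mathcal X)$ with any values in $[1/M,M]$. The choice affects $V_n$ by an exponentially small amount.

### 3.2 Main results

Fix any integer $m\ge1$. The neighbourhood $\mathcal N_n(f;\delta,\Gamma)$ consists of the densities $f(1+a)$ with $\sup|a|\le\delta$ and $\|a\|_{C^m(\mathcal X)}\le\Gamma\varepsilon$. Infima below are over all estimators.

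**Theorem 3.1.** *Assume A.1 and A.2. Let $f_n\in\mathcal P$, and let $r_n$ satisfy $\varepsilon^2=o(r_n)$ and $\omega_n^2(f_n)=O(r_n)$.*

*(a) If $E_{f_n}\|\hat f-f_n\|^2=o(r_n)$, then the estimator (2.1) satisfies*
$$\mathcal R(\hat q,f_n)=V_n(f_n)+o(r_n).$$

*(b) For every sufficiently small $\delta>0$,*
$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\ r_n^{-1}\Big\{\inf_{\check q}\sup_{f\in\mathcal N_n(f_n;\delta,\Gamma)}\mathcal R(\check q,f)-V_n(f_n)\Big\}\ge0 .$$

*(c) For every $\Gamma$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{f\in\mathcal N_n(f_n;\delta,\Gamma)}r_n^{-1}|V_n(f)-V_n(f_n)|=0 .$$

Thus $V_n(f_n)$ is the exact local minimax risk whenever it has order $r_n$ and the density can be estimated with risk $o(r_n)$ on the neighbourhood.

For the second theorem, let $f_0$ be infinitely differentiable on $\mathcal X$ and belong to $\mathcal P$ for some constant smaller than $M$. Put $\|\psi\|_s^2=(2\pi)^{-1}\int(1+\xi^2)^s|\mathcal F\psi(\xi)|^2d\xi$, where $\mathcal F\psi(\xi)=\int\psi(x)e^{-\mathrm i\xi x}dx$. The local Sobolev ball is the set of densities

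$$\Sigma(s,L,\delta)=\{f:\ |f-f_0|\le\delta f_0,\ \text{ and } f=f_0+\psi\text{ on }\mathcal X\text{ for some }\psi\text{ with }\|\psi\|_s^2\le L\}.$$

With $\sigma_n$ computed under $f_0$, define on $\mathcal X$

$$\alpha(x)=\frac{\rho(F_0(x))}{f_0(x)^3},\qquad v(x)=\frac{\mu_0f_0(x)}{w(x)},\qquad b_n(x)=\frac{\sigma_n(F_0(x))}{f_0(x)} .$$

For a function $b\ge0$ on $\mathcal X$, let

$$\Psi_s(b)=\sup_S\ \frac1{2\pi}\iint\alpha(x)\Big\{S-e^{-\xi^2b(x)^2}\frac{S^2}{S+v(x)}\Big\}dx\,d\xi,\tag{3.2}$$

where $S=S(x,\xi)\ge0$ is subject to $(2\pi)^{-1}\iint|\xi|^{2s}S\le L$.

**Theorem 3.2.** *Assume A.1 and A.2, let $f_0$ be as above, and let $s,L>0$. Define $R_n$ as follows.*

*(i) If $s>1/2$,*
$$R_n=\{(2s+1)L\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)n}\int_{\mathcal X}\alpha^{1+\frac1{2s}}v\Big\}^{\frac{2s}{2s+1}} .$$

*(ii) If $s=1/2$ and $D_\infty<\infty$,*
$$R_n=n^{-1/2}\,\Psi_{1/2}(b),\qquad b=\lim_n\sqrt n\,b_n .$$

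*(iii) If $s<1/2$, or if $s=1/2$ and $D_\infty=\infty$,*
$$R_n=L\,c_s\max_{\mathcal X}\alpha\,b_n^{2s},\qquad c_s=\sup_{t>0}\frac{1-e^{-t^2}}{t^{2s}} .$$

*Then, for every sufficiently small $\delta>0$,*
$$\liminf_{n\to\infty}R_n^{-1}\inf_{\check q}\sup_{f\in\Sigma(s,L,\delta)}\mathcal R(\check q,f)\ge1,$$

*and the estimator $\hat q_A$, which does not depend on $s$, $L$, $\rho$ or $f_0$, satisfies*
$$\lim_{\delta\to0}\limsup_{n\to\infty}R_n^{-1}\sup_{f\in\Sigma(s,L,\delta)}\mathcal R(\hat q_A,f)=1 .$$

Case (i) is Pinsker's value $n^{-2s/(2s+1)}\Psi_s(0)$. Inserting the maximizer for $b=0$ in (3.2) shows that $\Psi_{1/2}(b)>\Psi_{1/2}(0)$ in case (ii). So Pinsker's formula has the right order but the wrong constant there. In case (iii) it has the wrong order, and a least favourable density oscillates at one frequency near one point.

## 4. Examples

**Example 1 (jumps).** Let $f\in\mathcal P$ have bounded variation on $\mathcal X$. Let $q$ have jumps $J_j$ at levels $u_j$, with $\rho(u_j)>0$ for some $j$. Then $\omega_n^2=O(\varepsilon)$, and the measures $|t|^{-1}\{q(u+t)-q(u)\}^2du$ have bounded mass and converge to point masses $J_j^2$ at $u_j$ as $t\to0$. Hence

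$$V_n(f)\sim\frac1{\sqrt\pi}\sum_j\rho(u_j)J_j^2\,\sigma_n(u_j).\tag{4.1}$$

Hard thresholding of the weighted empirical Haar coefficients on $\mathcal X$, up to resolution $n^{3/4}$, estimates $f$ with risk $O((\log n/n)^{2/3})$. This is the usual thresholding bound (Donoho *et al.*, 1996), since the weights are bounded on $\mathcal X$ and $\hat\mu$ contributes $O(\varepsilon^2)$. By Theorem 3.1, (4.1) is the local minimax risk and the blurred thresholding estimator attains it.

The blur is essential to the constant. For piecewise constant $f$, even the rule $1/f(\hat Q(u))$, which uses the true density, is wrong on an interval of length $|\hat F(Q(u_j))-u_j|$ near $u_j$. Its risk is asymptotically $\sqrt2$ times (4.1).

**Example 2 (length-biased exponential lifetimes).** Let $f_0(x)=e^{-x}$ and $w(x)=x$. Then $D_\infty=\infty$ and $b_n^2\sim\log n/(2n)$. For every $s\le1/2$,

$$R_n\sim L\,c_s\Big(\frac{\log n}{2n}\Big)^s\max_u\frac{\rho(u)}{(1-u)^3}.$$

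The logarithm comes from the rarely observed short lifetimes, although the loss involves only interior quantiles.

### 4.1 Auxiliary results

Assumptions A.1 and A.2 are in force from now on. Bounds are uniform over $\mathcal P$, and $c,C$ are positive constants that may change from line to line. Put $\Delta(u)=F(\hat Q(u))-u$.

**Lemma 4.1.** *We have $c\le D_n\le C\log^2n$. On a neighbourhood of $U$, $\sigma_n/\varepsilon$ is bounded above and below and is uniformly Lipschitz. There are events $\Omega_n$, of probability $1-O(n^{-10})$, with the following properties.*

*(a) On $\Omega_n$, $\hat F(J)\le C|J|$ for all intervals $J\subset\mathcal X$ with $|J|\ge n^{-1/2}$. Also $|\hat\mu-\mu|+|\Delta|+\hat\sigma\le Cn^{-1/4}$ and $\hat\sigma\ge cn^{-1/2}$ on $U$.*

*(b) On $\Omega_n$, the variable $|\hat\mu-\mu|/\varepsilon$ and the suprema over $U$ of $|\Delta|/\varepsilon$, $\hat\sigma/\varepsilon$ and $\varepsilon/\hat\sigma$ have bounded moments of every order.*

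*(c) Uniformly on $U$, $\hat\sigma/\sigma_n\to1$ in probability and $\Delta(u)/\sigma_n(u)\Rightarrow N(0,1)$. The process $\Delta/\varepsilon$ is asymptotically equicontinuous.*

**Lemma 4.2.** *Let $f_1,f_2$ and the constant $c_0$ take values in $[1/M,M]$, and put $K_\sigma=\varphi_{2M\sigma}$. Then*

$$|B_\sigma f_1-B_\sigma f_2|\le CK_\sigma*|f_1-f_2|,\tag{4.2}$$

$$\big|B_\sigma f_1-c_0^{-1}+c_0^{-2}\varphi_{\sigma/c_0}*(f_1-c_0)\big|\le CK_\sigma*(f_1-c_0)^2 .\tag{4.3}$$

*On $\Omega_n$, for every $\psi\ge0$,*

$$\int_U(K_{\hat\sigma(u)}*\psi)(\hat Q(u))\,du\le C\int\psi .\tag{4.4}$$

**Lemma 4.3.** *Consider $n$ observations from a density proportional to $g_n(1+n^{-1/2}\langle t,a_n\rangle)$, $t\in\mathbb R^d$. Suppose that $\sup|a_n|=o(\sqrt n)$ and that, under $g_n$, $E|a_n|^2=O(1)$ and $\operatorname{Cov}(a_n)\to\mathcal I$. Let $\Pi$ be a compactly supported prior. Then the quadratic Bayes risk for estimating $H(t)$ differs by $o(1)$ from that in the experiment $N(\mathcal It,\mathcal I)$, uniformly over $\|H\|_{L^2(\Pi)}\le1$.*

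The next result compares (2.2) with a linear oracle. Let $W(y,\xi)=\mathcal F(\chi_yf)(\xi)$ and $S=|W|^2$, and let $\bar S$ be the block average of $S$ in $\xi$. Integrals involving $\bar S$ run over the blocks. Put

$$v_y=\mu\int\chi_y^2f/w,\qquad \lambda=\frac{n\bar S}{n\bar S+v_y}$$

on the blocks, and $\lambda=\hat\lambda$ elsewhere. Let $W^*=(\mu/\hat\mu)\hat W$, so that $EW^*=W$ and $\operatorname{Var}W^*\le v_y/n$. Define $f^*$ by (2.2) with $\lambda W^*$ in place of $\hat\lambda\hat W$.

**Proposition 4.4.** *Put $r_n'=n^{-2s/(2s+1)}+n^{-3s/2}$. The following hold uniformly over $\Sigma(s,L,\delta)\cap\mathcal P$.*

*(a) We have $(2\pi)^{-1}\iint_{|\xi|\ge\ell_0}|\xi|^{2s}S\le L+o(1)$, and the same for $\bar S$. If $y$ is restricted to a set of measure $\tau$, then*

$$\iint\min(\bar S,1/n)\le C(\tau/n)^{2s/(2s+1)} .\tag{4.5}$$

*(b) $E\|f^*-f\|^2=O(r_n')$ and $E\,I_{\Omega_n}\|\tilde f-f^*\|^2=o(r_n')$.*

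*(c) Let $\mathcal A$ be a deterministic linear operator of bounded norm from $L^2(dy\,d\xi)$ to a Hilbert space, and let $p$ be a deterministic element of that space. Then $\Phi=|p+\mathcal A(\lambda W^*)|^2$ satisfies $\operatorname{Var}\Phi\le Cn^{-1}E\Phi$.*

## 5. Proof

We use two conventions. First, the loss of (2.1) is bounded, so we may work on $\Omega_n$. There every Gaussian kernel has scale $O(n^{-1/4})$ and is centred within $O(n^{-1/4})$ of $Q(U)$. Values of functions outside $\mathcal X'$ therefore have a negligible effect, and we set all estimators of $f$ equal to $f$ there.

Second, in such convolutions we continue $f$ from $\mathcal X$ to $\mathbb R$ by reflection and a smooth cutoff to $1$, and continue $q$ accordingly. The squared $L^2$ modulus of continuity at scale $\varepsilon$ is equivalent to $\varepsilon^{-1}\iint_{|x-x'|\le\varepsilon}\{f(x)-f(x')\}^2$. This changes by a bounded factor under reflection and under bi-Lipschitz substitutions. So a shift by $\varepsilon z$ changes $f$ and $q$ by at most $C(1+|z|)\omega_n$ in $L^2(\mathbb R)$. It follows that for any kernel $K$,

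$$\Big|\iint\{q(u+\varepsilon z)-q(u)\}^2K(u,z)\,du\,dz\Big|\le C\omega_n^2\int(1+z^2)\sup_u|K(u,z)|\,dz .\tag{5.1}$$

The same bound holds for $f$, and for kernels with two shift variables.

**Proof of Lemma 4.1:** By A.2,
$$D_{4n}-D_n\le2\sqrt n\int_{w<n^{-1/2}}f_0=o(\sqrt{D_n}),$$
so $\sqrt{D_n}=O(\log n)$. The lower bound on $D_n$ and the claims about $\sigma_n$ follow from the definitions and A.1.

For $x\in\mathcal X$ we have
$$\hat F(x)-F(x)=\frac{\hat\mu}{\mu}\,\frac1n\sum_i\iota_{F(x)}(Y_i),\qquad \frac\mu{\hat\mu}-1=\frac1n\sum_i\{\mu k(Y_i)-1\}.$$
The summands are $O(\sqrt n)$, with variance $O(D_n)$ and mean $o(\varepsilon)$. By Bernstein's inequality each average, divided by $\varepsilon$, has exponential tails. As $x$ varies in $\mathcal X$, the first average changes by a Lipschitz multiple of the second, plus a centred empirical distribution function with bounded weights. The standard maximal inequality and equicontinuity for such processes give exponential tails for $\sup_{\mathcal X}|\hat F-F|/\varepsilon$, and asymptotic equicontinuity.

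Next, $Ek^4/(nD_n^2)\to0$. If $D_\infty=\infty$ this follows from $k^2\le n$, and otherwise from dominated convergence. It gives Lyapunov's condition. Together with the uniform law of large numbers on $\mathcal X$, it also gives the consistency of $\hat\sigma/\sigma_n$. The jumps of $\hat F$ on $\mathcal X$ are $O(1/n)$, so $\Delta=-(\hat F-F)(\hat Q)+O(1/n)$. This proves the claims about $\Delta$.

Finally, $n\hat\sigma^2$ is comparable with $T=\sum_ik(Y_i)^2/n$. This is a sum of variables in $[0,1]$, with mean of order $D_n$. Chernoff's bounds give exponential tails for $T/D_n$, and $P(T<cD_n)\le e^{-cD_n}$. Except with probability $O(n^{-10})$, the observations in $\mathcal X$ alone give $T\ge c$, and all intervals in a grid of mesh $n^{-1/2}$ contain $O(\sqrt n)$ observations. The remaining claims follow. □

**Proof of Lemma 4.2:** Every number between $\int_y^xf_1$ and $\int_y^xf_2$ has modulus at least $|x-y|/M$. At such numbers,
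$$|\varphi_\sigma^{(j)}|\le C\sigma^{-j-1}\exp\{-(x-y)^2/(4M^2\sigma^2)\},\qquad j=1,2.$$
The mean value theorem and Fubini's theorem give (4.2).

For (4.3), expand to second order around $f_2\equiv c_0$. We have $B_\sigma c_0=1/c_0$, and integration by parts identifies the linear term. In the remainder use $\{\int_y^x(f_1-c_0)\}^2\le|x-y|\,|\int_y^x(f_1-c_0)^2|$.

For (4.4), the values of $\hat\sigma$ on $U$ are comparable with one another, so we may replace them by their maximum $\sigma$. The image of Lebesgue measure on $U$ under $\hat Q$ is dominated by $d\hat F$ restricted to $\mathcal X$. Its convolution with $K_\sigma$ is bounded, by Lemma 4.1(a). □

**Proof of Lemma 4.3:** Let $L_t$ be the likelihood ratio against $t=0$. The Bayes risk equals
$$\|H\|^2_{L^2(\Pi)}-\iint H(t)\overline{H(t')}\,\mathcal K_n(t,t')\,\Pi(dt)\Pi(dt'),\qquad \mathcal K_n(t,t')=E_0\frac{L_tL_{t'}}{\int L\,d\Pi}.$$
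Taylor's formula gives $\log L_t=\langle t,X_n\rangle-\frac12\langle t,\mathcal It\rangle+o_P(1)$ uniformly on compact sets, and $X_n\Rightarrow N(0,\mathcal I)$ by Lindeberg's theorem. It also shows that $E_0L_t^p$ is bounded for every real $p$. Hence $\mathcal K_n$ is bounded and converges pointwise to its Gaussian counterpart. It therefore converges in $L^2(\Pi\otimes\Pi)$, which proves the lemma. □

We record a consequence of the same formula. Suppose $\mathcal I$ is the identity and $\Pi$ is uniform on the ball $\mathbb B=\{|t|\le A\}$. The marginal density of the Gaussian observation is then at most $1/|\mathbb B|$. So the Gaussian Bayes risk, which equals $\frac12\iint|H(t)-H(t')|^2\mathcal K\,d\Pi\,d\Pi$, is at least

$$\frac1{2|\mathbb B|}\int_{\mathbb B}\int_{\mathbb B}|H(t)-H(t')|^2\,\varphi^{\otimes d}_{\sqrt2}(t-t')\,dt\,dt' .\tag{5.2}$$

**Proof of Proposition 4.4:** (a) Extend $f_0$ from $\mathcal X$ smoothly and with compact support, and put $\bar f=f_0+\psi$. By Plancherel's theorem,
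$$\int S(y,\xi)\,dy\le E|\mathcal F\bar f(\xi-T/h)|^2,$$
where $T$ has density $|\mathcal F\chi|^2/(2\pi)$ and hence moments of all orders. The event $|T|>\log n$ contributes $o(1)$ to the integral in (a). On its complement, the shift $T/h$ changes $|\xi|\ge\ell_0$ by a factor $1+o(1)$. The function $f_0$ contributes $o(1)$ at these frequencies, which proves the first bound. It passes to $\bar S$ because $|\xi|$ varies by a factor $1+h$ on a block. The left side of (4.5) is at most $C(\tau N/n+N^{-2s})$ for every $N>0$, and we optimize over $N$.

(b) The synthesis map (2.2) is bounded on $L^2$ and sends $W$ to $f$ on $\mathcal X'$. Also
$$E\iint|\lambda W^*-W|^2\le C\Big\{\iint\min(\bar S,1/n)+\ell_0/n+n^{-3s/2}\Big\}.\tag{5.3}$$
This proves the first claim.

Fix $y$ and a block $\Lambda$; its length is at least $\log^9n$. Let $\nu_1,\nu_2$ be the errors of the two half-sample versions of $W^*$. By Bernstein's inequality, the inner product of $\nu_i$ with a fixed unit vector of $L^2(\Lambda)$ is at most $C\sqrt{\log n/n}$, except with probability $O(n^{-10})$. The same holds for $\sup_\Lambda|\nu_i|$, by using a grid. Apply these bounds to $\langle W,\nu_i\rangle$ and, conditionally on $\nu_1$, to $\langle\nu_1,\nu_2\rangle$. A further application to $\hat v_y$ shows that, except with probability $O(n^{-10})$,
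$$|\hat S-\bar S|\le h^2(\bar S+1/n),\qquad|\hat v_y-v_y|\le h^2 .$$

Suppose these inequalities hold. If $n\bar S\le h$, then $\hat\lambda=0$ and $\lambda\le Cn\bar S$. If $n\bar S>h$, then $|\hat\lambda-\lambda|\le Ch/(1+n\bar S)$. In both cases
$$(\hat\lambda-\lambda)^2(\bar S+1/n)\le Ch\min(\bar S,1/n).$$
Now integrate and use $E|W^*|^2\le S+C/n$. The exceptional events are negligible, and replacing $\hat\mu$ by $\mu$ costs $O(\varepsilon^2)=o(r_n')$.

(c) The element $\lambda(W^*-W)$ is a sum of $n$ independent centred terms, each with squared norm $O(\ell_*/n^2)=O(1/n)$. Its covariance operator has norm $O(1/n)$, because the synthesis map is bounded. Expand $\Phi$ into its linear, diagonal and off-diagonal parts. These two bounds show that each part has variance at most $Cn^{-1}E\Phi$. □

**Proof of Theorem 3.1:** Write $f=f_n$.

**Part (a).** By (4.2) and (4.4), replacing $\hat f$ by $f$ in (2.1) changes the estimator by $o(r_n)$ in integrated mean square. The substitution $u=F(x)$ gives $B_\sigma f(y)=(\varphi_\sigma*q)(F(y))$.

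Let $P_u$ be the normal density with mean $\Delta(u)/\varepsilon$ and standard deviation $\hat\sigma(u)/\varepsilon$. Put $G(u,u')=\{q(u)-q(u')\}^2$. The squared error at $u$ is then
$$\iint\big\{G(u,u+\varepsilon z)-\tfrac12G(u+\varepsilon z,u+\varepsilon z')\big\}P_u(z)P_u(z')\,dz\,dz' .$$
By Lemma 4.1, $E\,I_{\Omega_n}P_u(z)P_u(z')\le C_j(1+|z|+|z'|)^{-j}$ for every $j$. Uniformly in $u$, this expectation differs by $o(1)$ from the density of $\varepsilon^{-1}\sigma_n(u)(Z+Z',Z+Z'')$. By (5.1) we may substitute that density, at cost $o(r_n)$.

After integration against $\rho$, the first term gives $2V_n(f)$. In the second, take $u+\varepsilon z$ as the new variable. Since $\rho$ and $\sigma_n/\varepsilon$ are equicontinuous, (5.1) shows that this term gives $-V_n(f)+o(r_n)$.

**Part (b): the perturbations.** It suffices to argue along a subsequence of any given subsequence. Fix $\gamma>0$. The functions $e_u=\iota_u/(\sqrt n\sigma_n(u))$, $u\in U$, have unit norm in $L^2(g)$ and mean $o(1)$, and are equicontinuous in $u$. Their restrictions to $\mathcal X$ lie in a fixed compact subset of $L^2(\mathcal X)$.

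Take a fine finite grid of values of $u$. For each, replace $e_u$ on $\mathcal X$ by a close polynomial. If $D_\infty<\infty$, also set it to zero where $k>n^{1/4}$. Then centre it. Along a subsequence the covariance matrix of these functions converges. Fixed linear combinations of them give a vector $a$ with the following properties:

- $Ea=0$, $\operatorname{Cov}(a)$ tends to the identity, and $\sup|a|=o(\sqrt n)$;
- $a$ is bounded where $k=0$, and on $\mathcal X$ it is a polynomial with bounded degree and coefficients;
- $\mathbf c(u)=E(e_ua)$ is equicontinuous, and $1-\gamma\le|\mathbf c(u)|\le1+o(1)$.

For $|t|\le A$, let $f_t$ be the density proportional to $f(1+n^{-1/2}\langle t,a\rangle)$. Since $\int af=E(\mu ka)+o(1)=O(\sqrt{D_n})$, the normalizing constant is $1+O(\varepsilon)$. Thus $f_t\in\mathcal N_n(f;\delta,\Gamma)$ for some fixed $\Gamma$ and all large $n$. Direct integration gives

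$$F_t(Q(u))=u+\sigma_n(u)\langle\mathbf c(u),t\rangle+o(\varepsilon),\tag{5.4}$$

and this expansion may be differentiated in $t$. The inverse map $T_t=F\circ Q_t$ therefore satisfies, uniformly,

$$\partial_uT_t=1+O(\varepsilon),\qquad\nabla_tT_t(u)=-\sigma_n(u)\mathbf c(u)+o(\varepsilon).\tag{5.5}$$

In particular $q_t=q\circ T_t+O(\varepsilon)$, and the last term is negligible.

**Part (b): the Bayes risk.** Give $t$ the uniform prior on $\mathbb B$, and put $H_u(t)=q(T_t(u))-q(u)$. By (5.5), $(T_t(u)-u)/\varepsilon$ has a bounded density with bounded support. So $\int\rho(u)\|H_u\|^2_{L^2(\Pi)}du=O(r_n)$, by (5.1). By Lemma 4.3, the Bayes risk is at least the integral against $\rho$ of (5.2) for $H_u$, minus $o(r_n)$.

In (5.2) keep only $|t|\le A-\sqrt A$. Insert a continuous cutoff in $t'-t$, equal to $1$ up to radius $\sqrt A/2$ and to $0$ beyond radius $\sqrt A$. For fixed $t$, use the variables $T_t(u)$ and $z=\{T_{t'}(u)-T_t(u)\}/\varepsilon$. By (5.5), the resulting density of $z$ has bounded support and is uniformly within $o(1)$ of the one given by the linear map $z=-\varepsilon^{-1}\sigma_n\langle\mathbf c,t'-t\rangle$.

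Take $\gamma$ small and then $A$ large. The latter density is then uniformly close to that of $\sqrt2\sigma_nZ/\varepsilon$, under a Gaussian envelope, and the retained fraction of $\mathbb B$ is close to one. By (5.1), the Bayes risk is at least $V_n(f)$ minus an arbitrarily small multiple of $r_n$.

**Part (c).** Near $U$, a member of the neighbourhood has quantile density $q\circ T+O(\varepsilon)$, where $T'=1+O(\varepsilon)$ and $|T(u)-u|\le\delta$. Its function $\sigma_n$ differs from that of $f$ by a factor $1+O(\delta)$. Apply the substitution $T$ to both arguments of $q$ in (3.1), and use (5.1) and the uniform continuity of $\rho$. □

**Proof of Theorem 3.2:** We first evaluate $\Psi_s(0)$. For fixed $x$ and a budget $L(x)$, the problem is concave, and its maximizer has the form $S=v\{(N/|\xi|)^s-1\}_+$. Its value is
$$\alpha\{(2s+1)L(x)\}^{1/(2s+1)}\{sv/(\pi(s+1))\}^{2s/(2s+1)}.$$
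Hölder's inequality optimizes this over $\int L(x)dx=L$. Hence $R_n=n^{-2s/(2s+1)}\Psi_s(0)$ in case (i).

In all three cases $R_n$ has the order of
$$r_n=n^{-2s/(2s+1)}+\varepsilon^{2\min(s,1)}.$$
On the Sobolev ball, $\omega_n^2+r_n'=O(r_n)$. Any power of $\log n$ divided by $n$ is $o(r_n)$.

For the upper bound it suffices to consider an arbitrary sequence $f\in\Sigma(s,L,\delta_n)$ with $\delta_n\to0$.

**The upper bound: linearization.** Write $x=Q(u)$ and $\hat b=\hat\sigma(u)/f(x)$. We claim that, up to $o(r_n)$ in integrated mean square,

$$\hat q_A(u)-q(u)=-f(x)^{-2}\big\{(\varphi_{\hat b}*f^*)(\hat Q(u))-f(x)\big\}.\tag{5.6}$$

Put $e=\tilde f-f$. Since $f$ stays away from the truncation limits, both $|\hat f-\tilde f|$ and $(\hat f-f)^2$ are at most $C\min(|e|,e^2)$. Apply (4.3) with $c_0=f(x)$. This gives (5.6) with $\tilde f$ in place of $f^*$, and with a remainder bounded by the value at $\hat Q(u)$ of
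$$CK_{\hat\sigma}*\{f-f(x)\}^2+CK_{\hat\sigma}*\min(|e|,e^2).$$
By (4.4) and Proposition 4.4(b), we may then replace $\tilde f$ by $f^*$ in the main term.

The first remainder is uniformly $o(1)$. Its expected integral is $O(\omega_n^2)$, by (5.1) and Lemma 4.1(b). So its integrated mean square is $o(r_n)$.

By (4.4), the integrated square of the second remainder is at most $C\min(1,\zeta)\|e\|^2$, where $\zeta=\sup K_{\hat\sigma}*e^2$. In case (iii) we have $r_n'=o(r_n)$, and the claim follows. In the other cases $\|e\|^2/r_n$ is uniformly integrable, by Proposition 4.4(b,c), so it is enough that $\zeta\to0$ in probability. In case (i), $\zeta\le C\sqrt n\|e\|^2\to0$.

In case (ii), divide $\mathcal X'$ into $O(1/h)$ intervals $J$ of length at most $h$. Then
$$\zeta\le C\sqrt n\max_J\int_J(f^*-f)^2+o_P(1).$$
Only values of $y$ within $h$ of $J$ enter each integral. So its mean is $o(n^{-1/2})$, by (4.5) and (5.3), and its variance is $O(n^{-3/2})$, by Proposition 4.4(c). Chebyshev's inequality and a union bound complete the proof of (5.6).

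**The upper bound: decoupling.** For a pair of functions $d=(d_1,d_2)$, let $p_{d(x)}$ be the $N(d_1(x),d_2(x)^2)$ density, and put
$$\Phi(d)=\int_{Q(U)}\alpha(x)\Big[\int\{f^*(x+\varepsilon z)-f(x)\}\,p_{d(x)}(z)\,dz\Big]^2dx .$$
Minkowski's inequality gives

$$|\Phi(d)^{1/2}-\Phi(d')^{1/2}|\le C(\|f^*-f\|+\omega_n)\int(1+|z|)\sup_x|p_{d(x)}(z)-p_{d'(x)}(z)|\,dz .\tag{5.7}$$

The analogous bound holds for $\Phi(d)^{1/2}$ itself, also without the weight $\alpha$. Put
$$\hat d(x)=\varepsilon^{-1}\big(\hat Q(F(x))-x,\ \hat b\big).$$
By Lemma 4.1(b) and Proposition 4.4, $\Phi(\hat d)/r_n$ is uniformly integrable. By (5.6), the risk is $E\Phi(\hat d)+o(r_n)$.

By Lemma 4.1, outside an event of arbitrarily small probability, $\hat d$ and $1/\hat d_2$ are bounded, and $\hat d$ is as close as we wish, uniformly, to one of a bounded number of deterministic pairs $d$. For each such pair, $\Phi(d)-E\Phi(d)=o_P(r_n)$, by Proposition 4.4(c). By (5.7) we may therefore replace $\hat d$ by an independent copy, at cost $o(r_n)$.

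Now expand the square and use the convergence of $Ep_{\hat d(x)}(z)p_{\hat d(x)}(z')$, as in Theorem 3.1(a). We obtain

$$\mathcal R(\hat q_A,f)=E\int\alpha(x)\{(\mathcal T_xf^*)(x)-f(x)\}^2dx+o(r_n),\tag{5.8}$$

where $\mathcal T_x\psi=(\varphi_{b_n(x)}*\psi)(\,\cdot+b_n(x)Z)$.

**The upper bound: Fourier calculation.** Let $f_y=\chi_yf$, and let $f_y^*$ have Fourier transform $\lambda W^*(y,\cdot)$. On $\mathcal X'$ we have $f=\int\chi_yf_y\,dy$ and $f^*=\int\chi_yf_y^*\,dy$. The expression in braces in (5.8) may be replaced by

$$\int\chi_y(x)\,(\mathcal T_yf_y^*-f_y)(x)\,dy .\tag{5.9}$$

This takes two steps. Moving $\chi_y$ outside $\mathcal T_x$ costs $O(\varepsilon^2/h^2)$ in mean square, because $\int|\chi_y(x+t)-\chi_y(x)|^2dy\le Ct^2/h^2$. Next, for $|x-y|\le h$, the kernel of $\mathcal T_x-\mathcal T_y$ has integral zero and is at most $Ch$ times a Gaussian envelope. So changing $\mathcal T_x$ to $\mathcal T_y$ costs at most
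$$Ch^2\iint\min(1,\varepsilon^2\xi^2)(S+\lambda^2/n)=O(h^2r_n).$$

Apply the Cauchy–Schwarz inequality to (5.9), using $\int\chi_y(x)^2dy=1$ and the continuity of $\alpha$. Then apply Plancherel's theorem. With $\kappa=\exp\{-\xi^2b_n(y)^2/2\}$,
$$E|\kappa e^{\mathrm i\xi b_nZ}\lambda W^*-W|^2\le(1-\kappa^2)S+\kappa^2\{(1-\lambda)^2S+\lambda^2v_y/n\}.$$

Frequencies outside the blocks contribute $o(r_n)$. On a block, $\kappa^2$ varies by at most $Ch\min(1,\varepsilon^2\xi^2)$, so we may replace $S$ by $\bar S$. By Lebesgue's differentiation theorem $v_y\to v(y)$ in measure, so (4.5) allows us to replace $v_y$ by $v$. Hence

$$\mathcal R(\hat q_A,f)\le\frac1{2\pi}\iint\alpha\Big\{(1-\kappa^2)\bar S+\kappa^2\frac{\bar Sv}{n\bar S+v}\Big\}dy\,d\xi+o(r_n).\tag{5.10}$$

Now use Proposition 4.4(a).

- In case (i), the first term is $O(\varepsilon^{2\min(s,1)})=o(r_n)$, and the second is at most $R_n(1+o(1))$.
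- In case (ii), $\sqrt nb_n\to b$ uniformly. Rescaling $\xi$ by $\sqrt n$ and $\bar S$ by $1/n$ turns (5.10) into the functional in (3.2).
- In case (iii), the second term is $o(r_n)$ by (4.5), and $1-\kappa^2\le c_s|\xi b_n|^{2s}$.

This proves the upper bound.

**The lower bound in case (iii).** If $f\in\Sigma(s,L,\delta_n)$ with $\delta_n\to0$, then the substitution $u=F(x)$ in both arguments of $q$, together with (5.1), gives
$$V_n(f)=\tfrac12\int\alpha(x)\,E\{f(x+\sqrt2b_n(x)Z)-f(x)\}^2dx+o(r_n).$$

Let $x_n$ maximize $\alpha b_n^{2s}$, and pass to a subsequence along which $x_n$ converges. Let $t_s$ attain $c_s$, and put $\xi_n=t_s/b_n(x_n)$. Take $\psi_n=A_n\beta(x)\cos(\xi_nx)$, where $\beta$ is a smooth bump supported close to the limit of $x_n$, and $A_n$ is chosen so that $\|\psi_n\|_s^2=(1-\gamma)L$. Then $A_n\to0$ and $\int\psi_n^2\sim(1-\gamma)L\xi_n^{-2s}$.

Let $f_n$ be the density proportional to $f_0+\psi_n$. We get
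$$V_n(f_n)=\int\alpha\,\psi_n^2\,(1-e^{-\xi_n^2b_n^2})+o(r_n)\ge(1-2\gamma)R_n$$
if the bump is narrow enough and $n$ is large. Take $m>s$. For each $\Gamma$, the neighbourhood $\mathcal N_n(f_n;\delta/2,\Gamma)$ eventually lies in $\Sigma(s,L,\delta)$. Theorem 3.1(b) gives the lower bound.

**The lower bound in cases (i) and (ii): the prior.** Put $N=n^{1/(2s+1)}$. Then $N\varepsilon=O(1)$ and $Nb_n\to b$ uniformly, where $b=0$ in case (i). Also $R_n=\Psi_s(b)N/n$.

The integrand in (3.2) is increasing and Lipschitz in $S$. So we can choose a nearly optimal $S$ that is continuous, even in $\xi$, compactly supported away from $\xi=0$, and satisfies the constraint strictly. Next choose $\gamma$, $a$ and $A$ as in the proof of Theorem 3.1(b), with $f=f_0$.

Then divide $Q_0(U)$ into short intervals $I_j$ of equal length $l$, with midpoints $y_j$. Finally choose smooth cutoffs $0\le\beta_j\le1$, supported in $I_j$ and equal to $1$ on most of it. For integers $i\ge1$ put $\xi_i=2\pi i/l$, and define
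$$\theta_{ji}=\sqrt{S(y_j,\xi_i/N)/n}\,(\eta_{ji}+\mathrm i\eta_{ji}'),\qquad
P_j(x)=\sqrt{2/l}\,\operatorname{Re}\sum_i\theta_{ji}e^{\mathrm i\xi_ix},\qquad
\psi_\theta=\sum_j\beta_jP_j .$$
The $\eta$'s are independent standard normal variables conditioned to lie in $[-A,A]$. Independently, let $t$ be uniform on $\mathbb B$. Let $f_{\theta,t}$ be proportional to
$$f_0(1+n^{-1/2}\langle t,a\rangle)+\psi_\theta .$$

The quadratic form $\|\psi_\theta\|_s^2$ has $O(N)$ variables $\eta$ and operator norm $O(1/N)$, so its variance is $O(1/N)$. Its mean converges to a number below some $L'<L$ if $l$ is small. Together with Hoeffding's inequality on a grid, this shows that the event
$$\|\psi_\theta\|_s^2\le L',\qquad \sup|\psi_\theta|\le\sqrt{N/n}\,\log n,\qquad\sup_x\Big|\int_{-\infty}^x\psi_\theta\Big|\le\frac{\log n}{\sqrt{nN}}$$
has prior probability tending to one. Call it $\mathcal G$. On $\mathcal G$ we have $f_{\theta,t}\in\Sigma(s,L,\delta)$ for large $n$, so the minimax risk is at least the smallest possible prior average of the risk over $\mathcal G$.

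One coefficient has a negligible effect on these three bounds. So, uniformly in $j$ and $i$, the probability that $\mathcal G$ holds for *all* values of $\theta_{ji}$, with the other coefficients fixed, also tends to one.

**The lower bound in cases (i) and (ii): reduction to coefficients.** Estimating $q$ is the same as estimating
$$p(x)=-f_0(x)^2\{q(F_0(x))-1/f_0(x)\}$$
in $L^2(\alpha\,dx)$. On $\mathcal G$, (5.4) gives, uniformly,
$$p(x)=(1+o(1))\,\psi_\theta\big(x-b_n(x)\langle\mathbf c(F_0(x)),t\rangle+o(\varepsilon)\big)+O(\varepsilon).$$

On $I_j$, replace this by $P_j(x-b_n(y_j)\langle\mathbf c_j,t\rangle)$, where $\mathbf c_j=\mathbf c(F_0(y_j))$. The change of shift is an arbitrarily small multiple of $\varepsilon$ if $l$ is small, and $E\int(\psi_\theta')^2\le CN^3/n$. Removing the cutoffs affects an arbitrarily small fraction of $I_j$. So the prior mean square of the total change is an arbitrarily small multiple of $N/n$.

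By the triangle inequality and Parseval's identity, it remains to bound the Bayes risks of the coefficients
$$\theta_{ji}\exp\{-\mathrm i\xi_ib_n(y_j)\langle\mathbf c_j,t\rangle\},$$
and to sum them with weights $\min_{I_j}\alpha$.

For each coefficient, reveal all the other $\theta$'s and apply Lemma 4.3 to $(\eta_{ji},\eta_{ji}',t)$. The lemma applies along arbitrary sequences, so its conclusion is uniform in the indices and in the revealed values allowed by $\mathcal G$. Write $S=S(y_j,\xi_i/N)$ and $1/v_j=l^{-1}\int\beta_j^2/v$. By the Riemann–Lebesgue lemma, the limiting information matrix is diagonal. Its entries are $S/v_j$ for $\eta_{ji}$ and $\eta_{ji}'$, and $1$ for the coordinates of $t$.

The posterior in the Gaussian experiment therefore factorizes. With $X$ denoting the Gaussian observation, the Bayes risk is
$$E|\theta_{ji}|^2-E\big|E(\theta_{ji}\mid X)\big|^2\;E\big|E(e^{-\mathrm i\xi_ib_n(y_j)\langle\mathbf c_j,t\rangle}\mid X)\big|^2 .$$
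As $A\to\infty$, the first two expectations, multiplied by $n$, tend to $2S$ and $2S^2/(S+v_j)$. By (5.2), the third is at most $\exp\{-\xi_i^2b_n(y_j)^2|\mathbf c_j|^2\}$ plus a term that tends to zero with $1/A$. Up to an arbitrarily small multiple of $1/n$, the risk of each of the $O(N)$ coefficients is thus at least
$$\frac2n\Big\{S-e^{-\xi_i^2b_n(y_j)^2}\frac{S^2}{S+v_j}\Big\}.$$

The sum over $i$ is a Riemann sum of mesh $2\pi/(lN)$. As $l\to0$ and the cutoffs tend to $1$, the step function with values $v_j$ tends to $v$ in measure. The weighted sum over $j$ and $i$ is therefore at least $N/n$ times a number arbitrarily close to $\Psi_s(b)$. This completes the proof. □
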